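# The Price of Unknown Compliance in Nonlinear Indirect Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In an indirect experiment, the experimenter assigns instruments and the subjects choose their own treatments. The best assignment policy depends on compliance, which is initially unknown. We study how many samples this ignorance costs, with $K$ instruments, bounded outcomes, and a class $\mathcal F$ of structural functions that need not be linear or convex. The benchmark is an oracle that knows compliance, uses the best fixed policy and the best estimator, and faces twice the outcome range. Suppose it reaches error $\varepsilon$ with $N$ samples, at a rate no faster than parametric. For finite $\mathcal F$, sup-norm error and no covariates, we give an adaptive design that assumes nothing about compliance and reaches error $2\varepsilon$ with
$$O(N)+\widetilde O\big(N\varepsilon^2(K+\log|\mathcal F|)\big)$$
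samples. All three terms are necessary in the worst case, whereas non-adaptive designs can need $\Omega(KN)$ samples. The upper bound extends to infinite classes whose metric entropy at scale $u$ is $O(u^{-2})$, and to root-mean-squared error under a density bound. It also allows covariates that take finitely many values or enter the first stage through a known finite basis. The guarantees are statistical: the design is not computationally efficient in general.

## 1 Introduction

A platform can recommend a feature, and a clinic can send a reminder, but neither can force anyone to act. Such encouragements are instruments. They can reveal the effect of a treatment even when the choice of treatment is confounded. There may be thousands of candidates, most of them nearly useless, so much depends on which ones are assigned.

Chandak et al. (2024) posed the problem of choosing instruments adaptively for nonlinear estimators. Their algorithm, DIA, searches by gradient descent for the policy $\pi^*$ of smallest mean-squared error. Their analysis covers gradient estimates and the comparison of given policies. It leaves open whether an adaptive experiment can end up as accurate as one that used $\pi^*$ from the start, and how the answer depends on the number of instruments. For a general nonlinear model there is no formula for the optimal policy or its risk. The problem may also be so ill-posed that small errors in estimated compliance ruin the estimate.

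We answer the minimax form of this question for bounded outcomes, under the assumptions of Section 2.

**1. An oracle inequality for general function classes.** One adaptive design competes with every fixed policy and every estimator that could be chosen with knowledge of compliance, when that benchmark faces twice the outcome range (Theorem 1). In the finite setting of the abstract, the sample size is multiplied by
$$O(1)+\widetilde O\big((K+\log|\mathcal F|)\,\varepsilon^2\big).$$
This factor contains no measure of instrument strength or ill-posedness, and the number of instruments and the complexity of the class enter it as a sum. The design also returns a confidence set that is valid however weak the instruments are.

**2. Matching lower bounds.** For an explicit class without covariates, every design needs $\Omega(N(1+K\varepsilon^2+\varepsilon^2\log|\mathcal F|))$ samples, and every non-adaptive design needs $\Omega(KN)$ (Theorem 2). In the worst case, searching among instruments therefore starts to be expensive at $K\approx\varepsilon^{-2}$, up to logarithms.

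The closest guarantees are those of Zhao et al. (2024), for identifying the best treatment in a linear model, and Oprescu et al. (2025), for asymptotically efficient estimation of an average effect with a binary instrument. Both use an explicit variance formula, which is unavailable here. Appendix A discusses related work and the origins of our tools.

## 2 Background and Problem Setup

Units arrive independently, with covariates $X$ drawn from a known law $P_X$. The experimenter sees $X$ and assigns $Z\in[K]$, possibly using all earlier data. The treatment $A$ and outcome $Y$ are then drawn from a fixed law given $(X,Z)$. The treatment space is arbitrary. We call the conditional law $T(\cdot\mid x,z)$ of $A$ the *compliance*, and write $Th(x,z)=\int h(x,a)\,T(da\mid x,z)$. A policy $\pi$ is a conditional law of $Z$ given $X$.

**Assumption 1.** We have $|Y|\le1$ and
$$\mathbb E[Y\mid X=x,Z=z]=Tf(x,z)\tag{1}$$
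for some $f$ in a known class $\mathcal F$ of functions bounded by $1/2$.

Equation (1) is the usual instrumental-variable moment condition, and it permits confounding between $A$ and $Y$. Error is measured by a seminorm $\|\cdot\|$ in which $\mathcal F$ has diameter at most 1. Examples are the sup norm and the root-mean-squared error under an evaluation distribution.

**Assumption 2.** The compliance lies in a known set $\mathcal T$. There are known orthonormal functions $\phi_1,\dots,\phi_S\in L^2(P_X)$ and a known $\Lambda\ge1$ such that the following hold for all $T\in\mathcal T$, $z\in[K]$ and $h\in\mathcal F-\mathcal F$:

- **(a) Basis:** $Th(\cdot,z)$ lies in the span of the $\phi_s$.
- **(b) Second moments:** $\mathbb E_{T,z}[\phi_s(X)^2h(X,A)^2]\le\Lambda\|h\|^2$ for all $s$.

Here $\mathbb E_{T,z}$ refers to a unit assigned $z$ regardless of $X$. Put $B=\mathbb E(\sum_s|\phi_s(X)|)^2$, so that $S\le B\le S^2$.

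If $X$ takes $S$ values, then (a) holds automatically with normalized indicators, and $B=S$. For the sup norm, (b) holds automatically with $\Lambda=1$. When both apply, $\mathcal T$ can be the set of all compliances. For root-mean-squared error without covariates, (b) holds if each treatment law has density at most $\Lambda$ with respect to the evaluation distribution.

Let $H(u)$ be the logarithm of the size of a smallest $u$-net of $\mathcal F$ with points in $\mathcal F$, and let
$$\Gamma(r)=\sup_{0<u\le r}u^2H(u).$$

**Assumption 3.** $\Gamma(1)<\infty$.

For a finite class, $\Gamma(r)\le r^2\log|\mathcal F|$.

**Problem Statement:** Let $N_T(\varepsilon)$ be the least $N\ge1$ for which some policy and some estimator $\tilde f$, both allowed to depend on $T$, satisfy
$$\Pr(\|\tilde f-f\|\le\varepsilon)\ge 9/10$$
with $N$ i.i.d. units. This must hold for every $f\in\mathcal F$ and every outcome law on $[-2,2]$ satisfying (1). By Markov's inequality, $N_T(\varepsilon)\le N$ whenever some policy and estimator have worst-case expected squared error at most $\varepsilon^2/10$ with $N$ units. We want error $O(\varepsilon)$ from about $N_T(\varepsilon)$ units, without knowing $T$.

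We assume no relevance, completeness or source condition. If accuracy $\varepsilon$ is unattainable, then $N_T(\varepsilon)=\infty$. The range $[-2,2]$ is a constant-factor slack in the noise level; Remark 1 gives conditions under which it can be removed.

Throughout, $c,C,C_0,C_1$ are positive absolute constants, and the selections made by our procedures are taken to be measurable. For a budget of $n$ units, define
$$L=\big\lceil C_0\log\big(2nKB\Lambda(1+\Gamma(1))\big)\big\rceil,\qquad \omega(r)=L^6B\Lambda\,\big(Kr^2+\Gamma(r)\big),$$
with $C_0$ sufficiently large. Let $\mathcal E$ be the set of powers of two in $[1/n,1]$.

## 3 Approach

Fix $N$. Give each candidate compliance $T'\in\mathcal T$ the score
$$\rho_N(T')=\min\{\varepsilon\in\mathcal E:N_{T'}(\varepsilon)\le N\},$$
and fix a policy $\pi_{T'}$ and an estimator that attain it. The minimum exists because $N_{T'}(1)=1$. We will select a plausible candidate $\hat T$ of low score, deploy its policy, and apply its estimator. Two difficulties arise.

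- **Challenge 1:** The estimator is a black box. Its guarantee covers data generated under $\hat T$, but our data are generated under $T$.
- **Challenge 2:** A search for a low score favors errors in the estimated compliance. Excluding these errors by a union bound, at every instrument and for every function, costs the product $K\log|\mathcal F|$.

### 3.1 Residual Outcomes for Black-Box Estimators

Suppose we have a pilot $g\in\mathcal F$ with $\|f-g\|\le r$. For a unit collected under $\pi_{\hat T}$, form
$$\tilde Y=Y-g(X,A)+\hat Tg(X,Z)\in[-2,2].\tag{2}$$
Draw $Y'\in\{-2,2\}$ with conditional mean $\tilde Y$, and independently draw $A'\sim\hat T(\cdot\mid X,Z)$. The estimator receives $(X,Z,A',Y')$. By (1),
$$\mathbb E[Y'\mid X,Z]=\hat Tf-(\hat T-T)(f-g).\tag{3}$$
If the last term is small compared with $N^{-1/2}$, then $N$ such records are close in total variation to a genuine sample under $\hat T$. So $\hat T$ has to be accurate on only one function, $f-g$, which is unknown but small.

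### 3.2 Reusable Holdouts for Compliance Selection

We first compute reference estimates of $Th$ that are accurate for each fixed $h$. We then keep weights on the candidate functions $h$. Each round selects the lowest-scoring compliance that fits the reference estimates on weighted average, and raises the weights of the functions it fits badly. Any function that is never removed is then fitted well in most rounds.

The weights may concentrate on functions whose reference estimates are wrong, which would exclude the true $T$. To detect this, we keep holdout samples at every instrument. When a holdout contradicts the reference estimates on a set of substantial weight, we delete that set and replace only that holdout.

A holdout that has caused no deletion has not influenced the weights, so it can be reused. Each replacement is paid for by a drop in total weight. The initial samples therefore cost an amount proportional to $K$, and all replacements together cost an amount proportional to $\log|\mathcal F|$. Appendix B gives the full procedure.

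### 3.3 The Adaptive Design

A *trial* with inputs $(g,r,N)$ selects $\hat T$ as in Section 3.2, collects $N$ further units as in Section 3.1, and computes the estimate $\tilde f$. It returns the ball of radius $\rho_N(\hat T)$ around $\tilde f$. By Lemma 2 below, it uses at most $C_1N(1+\omega(r))$ units.

Given $n$ and $\delta\in(0,1)$, let $I=\lceil\log_2n\rceil+1$ and $\mathcal F_{I+1}=\mathcal F$. For $i=I,I-1,\dots,1$:

1. Choose $g\in\mathcal F_{i+1}$, and let $r=\max\{1/n,\ \sup_{f'\in\mathcal F_{i+1}}\|f'-g\|\}$.
2. Let $M_i=\lceil8\log(2i^2/\delta)\rceil$ and $N=\big\lfloor n/\{2i^2M_iC_1(1+\omega(r))\}\big\rfloor$.
3. Run $M_i$ independent trials with inputs $(g,r,N)$. Let $\mathcal F_i$ consist of the members of $\mathcal F_{i+1}$ that lie in more than half of the returned balls.

If $\mathcal F_{i+1}$ is empty or $N=0$, set $\mathcal F_i=\mathcal F_{i+1}$. The output is $\hat{\mathcal F}=\mathcal F_1$, and any member of it serves as a point estimate. The design is told neither a target accuracy nor the function $N_T$.

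## 4 Theory

Assumptions 1–3 are in force, and proofs are in Appendices B–E. The first statement resolves Challenge 2.

**Lemma 1 (Compliance selection).** Let $g\in\mathcal F$, $1/n\le r\le1$ and $1\le N\le n$. There is a procedure that uses at most $CN\omega(r)$ units and returns $\hat T\in\mathcal T$ with the following property. For every $T\in\mathcal T$ and each fixed $f\in\mathcal F$ with $\|f-g\|\le r$, with probability at least $0.95$,
$$\rho_N(\hat T)\le\rho_N(T)\qquad\text{and}\qquad\mathbb E_{X,\,Z\sim\pi_{\hat T}}\Big[\big((\hat T-T)(f-g)(X,Z)\big)^2\Big]\le\frac1{100N}.\tag{4}$$

The second resolves Challenge 1.

**Lemma 2 (One trial).** For the same inputs, a trial uses at most $C_1N(1+\omega(r))$ units. If $\|f-g\|\le r$, then with probability at least $3/4$ its ball contains $f$ and has radius at most $\rho_N(T)$.

Together they give the main result.

**Theorem 1 (Oracle inequality).** The design of Section 3.3 uses at most $n$ units. For every $T\in\mathcal T$, $f\in\mathcal F$ and outcome law satisfying Assumption 1, both of the following hold with probability at least $1-\delta$.

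(a) $f\in\hat{\mathcal F}$.

(b) Every member of $\hat{\mathcal F}$ is within $2\varepsilon$ of $f$, for every $\varepsilon\in\mathcal E$ such that, with $\varepsilon_i=2^{i-1}\varepsilon$,
$$n\ \ge\ C\,i^2\log(2i/\delta)\,\big(1+\omega(\varepsilon_i)\big)\,N_T(\varepsilon_i)\qquad\text{for all }i\ge1\text{ with }\varepsilon_i<1.\tag{5}$$

The coarser scales in (5) pay for the pilots. They can be absorbed when the oracle's rate is no faster than parametric, in the following sense.

**Corollary 1.** Let $\varepsilon\in\mathcal E$, and suppose $N_T(u)\le N(\varepsilon/u)^2$ for all $u\in[\varepsilon,1)$. Then (5) holds whenever
$$n\ \ge\ C\log(2/\delta)\;N\,\Big[1+L^9B\Lambda\big(K\varepsilon^2+\Gamma(\varepsilon)\big)\Big].\tag{6}$$

For example, any bound $N_T(u)\le C'u^{-q}$ with $q\ge2$ gives the hypothesis with $N=C'\varepsilon^{-q}$.

**Remark 1.** Suppose there are no covariates and the functions in $\mathcal F$ are bounded by $1/4$. After a change to the trial, Theorem 1 and Corollary 1 then hold with $N_T$ defined using the experimenter's own outcome range $[-1,1]$. This is proved in Appendix C.

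Apart from logarithms and the factor $B\Lambda$, the bound (6) cannot be improved in general.

**Theorem 2 (Lower bound).** Let $K\ge2$, $d\ge1$, $0<\varepsilon\le1/8$, and let $N\ge160/\varepsilon^2$ be an integer. Consider sup-norm error, no covariates and unrestricted compliance. There is a class $\mathcal F$ of size $2d$ with the following property. Suppose a procedure with $n$ units satisfies $\Pr(\|\hat f-f\|<4\varepsilon)\ge3/4$ whenever Assumption 1 holds and $N_T(\varepsilon)\le N$. Then
$$n\ \ge\ cN\big(1+K\varepsilon^2+\varepsilon^2\log|\mathcal F|\big).$$
If its assignments do not depend on the observed treatments and outcomes, then also $n\ge cKN$.

The functions in this class are bounded by $4\varepsilon$, so $N_T(u)=1$ for $u\ge4\varepsilon$. Every $T$ in Theorem 2 therefore satisfies the hypothesis of Corollary 1 with $16N$ in place of $N$. For $\varepsilon$ a power of two, the upper and lower bounds thus apply to the same instances and match up to logarithms.

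## 5 Examples

In the first two examples, assume the hypothesis of Corollary 1 and fix $\delta$, $B$ and $\Lambda$.

**A. Nonlinear parametric models:** Suppose $H(u)\le d\log(C'/u)$ for $u\le1$, with $C'\ge e$. This covers Lipschitz families with $d$ bounded parameters, including bounded neural networks. Then $\Gamma(\varepsilon)\le d\varepsilon^2\log(C'/\varepsilon)$, and $O(N)+\widetilde O(N\varepsilon^2(K+d))$ units suffice. No information matrix needs to be invertible.

**B. Nonparametric models:** Suppose $H(u)\le C'u^{-p}$ with $p<2$, as for Hölder balls whose smoothness exceeds half the dimension. Then $\Gamma(\varepsilon)\le C'\varepsilon^{2-p}$. Let $N$ be polynomial in $1/\varepsilon$, and let $K\le\varepsilon^{-\kappa}$ for a fixed $\kappa<2$. For $n\asymp N$, the bracket in (6) tends to 1 as $\varepsilon\to0$. A constant multiple of the oracle's sample then suffices, at every polynomial degree of ill-posedness.

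**C. The gain from adaptivity:** In the class of Theorem 2 with $d$ fixed, adaptivity reduces the required sample by a factor of at least $\min\{K,\varepsilon^{-2}\}$, up to logarithms. At a fixed budget $n$, however, no design can guarantee the target once $K$ exceeds a constant times $n/(N\varepsilon^2)$. This is consistent with the U-shaped dependence on $K$ that Chandak et al. (2024) observed in simulations.

## 6 Conclusion

Under Assumptions 1–3 and the rate condition of Corollary 1, the extra cost of unknown compliance, relative to the oracle's sample size, is at most $B\Lambda(K\varepsilon^2+\Gamma(\varepsilon))$ up to constants and logarithms. Both terms are needed in general.

Our design solves known-compliance minimax problems and keeps weights on nets, so the results give no efficient algorithm and no guarantee for DIA itself. We do not obtain sharp constants, which would be needed to capture gains from heteroskedasticity. We also leave open the optimal dependence on $B\Lambda$, and the comparison with oracles whose policies react to outcomes.

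## A Extended Discussion on Related Work

**Adaptive indirect experiments.** Kallus (2018) studies regret when the arms are instruments, and Gupta et al. (2021) choose among data sources in parametric moment models. Ailer et al. (2023) select instruments sequentially in linear models. Ailer et al. (2024) design experiments to narrow bounds on a functional in a kernel model, and evaluate their strategies empirically. Singh (2023) gives minimax rates for indirect active learning without confounding.

Zhao et al. (2024) obtain finite-sample guarantees for a linear model with an invertible compliance matrix. Oprescu et al. (2025) attain the exact efficiency constant for their estimand, which our results do not give. We know of no earlier oracle inequality for instrument design over general function classes.

**Unknown operators.** Chen and Reiss (2011) use the known-operator problem as a benchmark for nonparametric instrumental regression. Their rates, like those of Hoffmann and Reiss (2008) and Meunier et al. (2024), concern passively collected data under conditions linking the operator to the function class. Van der Laan et al. (2025) study nonparametric inference with many weak instruments, also with passive data.

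**Tools.** Replacing $K\log|\mathcal F|$ by $K+\log|\mathcal F|$ through on-demand sampling is a theme of multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022). There the objective is the largest of $K$ expected losses. Here it is a minimax risk, of which the proof of Lemma 1 uses no convexity or continuity.

The reuse of holdouts follows the sparse-validation idea of Dwork et al. (2015). We also use multiplicative weights (Freund and Schapire, 1999), chaining (Dudley, 1967), optimistic model selection, and the median of means (see Lugosi and Mendelson, 2019). The product of two errors in (3) is the mechanism behind orthogonal estimation (Chernozhukov et al., 2018).

## B Compliance Selection: Proof of Lemma 1

### B.1 Preliminaries

**Coordinates.** Let $\mu^T_{s,z}(h)=\mathbb E_{T,z}[\phi_s(X)h(X,A)]$. For an array $e=(e_{s,z})$ and a policy $\pi$, define the seminorm
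$$|e|_\pi^2=\mathbb E_{X,\,Z\sim\pi}\Big(\sum_se_{s,Z}\,\phi_s(X)\Big)^2.$$
By Assumption 2(a), the expectation in (4) equals $|\mu^{\hat T}(f-g)-\mu^T(f-g)|^2_{\pi_{\hat T}}$. For a random array $e$ and a fixed policy $\pi$, Minkowski's inequality at each $(x,z)$ gives
$$\max_{s,z}\mathbb E\,e_{s,z}^2\le t^2\quad\Longrightarrow\quad\mathbb E\,|e|_\pi^2\le Bt^2.\tag{7}$$

**Chains.** Let $u_k=r2^{-k}$ and $G_0=\{g\}$. For $k\in[L]$, let $G_k$ be a smallest $u_k$-net of $\mathcal F$, and put
$$V_k=\{f'-f'':f'\in G_k,\ f''\in G_{k-1},\ \|f'-f''\|\le3u_k\}.$$
Each $V_k$ is nonempty, and $|V_k|\le e^{D_k}$ with $D_k=1+2H(u_k)$. Taking nearest net points to the fixed function $f$ gives a deterministic decomposition
$$f-g=h_1+\dots+h_L+h_\infty,\qquad h_k\in V_k,\quad h_\infty\in\mathcal F-\mathcal F,\quad\|h_\infty\|\le2^{-L}.$$

**Parameters.** Set
$$a=\frac1{1100L^2\sqrt{BN}},\qquad a_j=2^ja,\qquad b^2=108La^2,\qquad\eta=\frac1{100L},$$
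$$R=\Big\lceil\frac{\max_kD_k}\eta\Big\rceil,\qquad\theta_k=\frac{D_k}{\eta R}\le1,$$
$$J=\Big\lceil3\cdot4^L\sum_kD_k\Big\rceil+R+2,\qquad\gamma=\frac1{200SKL^2J^24^L}.$$
For $C_0$ large enough, $a_L\ge\sqrt\Lambda$. Since $u_k\ge2^{-L}/n$, we have $D_k\le1+2\Gamma(1)n^24^L$, and hence $\log(1/\gamma)\le CL$.

**Batches.** For $h\in V_k$, the variable $\phi_s(X)h(X,A)$ has second moment at most $v_k=9\Lambda u_k^2$ under every instrument. A *$(k,z)$-batch of precision $t$* is a table of estimates of $\mu^T_{s,z}(h)$, for $s\in[S]$ and $h\in V_k$, computed from fresh units assigned $z$. We require each entry to lie in $[-\sqrt{v_k},\sqrt{v_k}]$ and, separately, to have error at most $t$ with probability at least $1-\gamma$.

Such a batch needs at most $Cv_kt^{-2}\log(1/\gamma)$ units. If $t\ge\sqrt{v_k}$, the zero table works and needs none. Otherwise, take the clipped median of $\lceil8\log(1/\gamma)\rceil$ means, each over $\lceil4v_k/t^2\rceil$ units, and apply the inequalities of Chebyshev and Hoeffding. Thus precision $a_j$ costs at most $4^{-j}m_k$ units, where $m_k=CLv_k/a^2$.

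### B.2 Procedure

For every $(k,z)$, draw a *reference* batch $\hat\mu$ of precision $a$. It is never replaced. For every $(k,z)$ and $j\in[L]$, draw a *holdout* batch $\tilde\mu^{(j)}$ of precision $a_j$.

Start with weights $w_k(h)=1$ on $V_k$. Write $W_k=\sum_hw_k(h)$ and $q_k=w_k/W_k$. For $t=1,\dots,R$, perform three steps.

1. **Screen.** Call $(k,z,j,s)$ a *violation* if the set
$$E=\{h\in V_k:|\tilde\mu^{(j)}_{s,z}(h)-\hat\mu_{s,z}(h)|>2a_j\}$$
has $q_k(E)>4^{-j}$. While a violation exists, take the first in a fixed order and set $w_k=0$ on its set $E$. If now $W_k<1$, abort. Otherwise replace the holdout $(k,z,j)$ by a fresh batch.

2. **Select.** Call $T'\in\mathcal T$ *feasible* if
$$\mathbb E_{h\sim q_k}\big(\mu^{T'}_{s,z}(h)-\hat\mu_{s,z}(h)\big)^2\le b^2\qquad\text{for all }k,s,z.$$
Let $T_t$ be a feasible candidate of least score $\rho_N$, and let $\pi_t=\pi_{T_t}$. Abort if there is none.

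3. **Reweight.** For all $k$ and $h\in V_k$, multiply $w_k(h)$ by $e^{\theta_k\ell_{t,k}(h)}$, where
$$\ell_{t,k}(h)=\mathbf 1\big\{|\mu^{T_t}(h)-\hat\mu(h)|_{\pi_t}^2>Bb^2/\eta\big\}.$$

Return $\hat T=T_\tau$, with $\tau$ uniform on $[R]$. After an abort, return an arbitrary member of $\mathcal T$.

### B.3 Analysis

The proof has three parts.

- **Part A** bounds the number of units on every run.
- **Part B** shows that the true compliance stays feasible.
- **Part C** shows that the output is accurate on $f-g$.

**Part A:** Feasibility of $T_t$, inequality (7) and Markov's inequality give $q_k(\ell_{t,k}=1)\le\eta$. A reweighting step therefore multiplies $W_k$ by at most
$$1+(e^{\theta_k}-1)\eta\le e^{2\theta_k\eta}.$$
All $R$ such steps together multiply it by at most $e^{2D_k}$. A deletion at level $j$ multiplies it by at most $\exp(-4^{-j})$. Hence, at all times,
$$W_k\le\exp\Big(3D_k-\sum4^{-j}\Big),\tag{8}$$
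where the sum runs over the deletions made so far in $V_k$.

A holdout is replaced only if $W_k\ge1$ after the deletion. The replacements for $V_k$ therefore satisfy $\sum4^{-j}\le3D_k$, and they cost at most $3D_km_k$ units. The initial batches for $V_k$ cost at most $2Km_k$ units. The total is at most
$$\sum_km_k(2K+3D_k)\le CL^5BN\Lambda\sum_ku_k^2\big(K+H(u_k)\big)\le CN\omega(r).$$

There are also at most $3\cdot4^L\sum_kD_k$ replacements. So a run passes through at most $J$ weight configurations, and uses at most $J$ batches in each holdout position. None of these bounds depends on the accuracy of any batch.

**Part B:** For the analysis, draw $J$ independent batches in advance for each of the $KL^2$ holdout positions, to be used in order. Counting the reference batches, there are at most $2KL^2J$ batches.

Let $\Omega_1$ be the event that, for every $k$ and $s$, every batch for $V_k$ meets its precision at the fixed function $h_k$. Then
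$$\Pr(\Omega_1^c)\le2KL^2JS\gamma\le0.01.$$
On $\Omega_1$, a level-$j$ holdout and the reference differ at $h_k$ by at most $a_j+a\le2a_j$. So $h_k$ is never deleted, $W_k\ge1$ throughout, and screening never aborts.

Next, fix one holdout batch $\beta$, in position $(k,z,j)$. Define the *$\beta$-silent run* as the run on the same batches in which $\beta$ is never allowed to produce a violation. This run does not read $\beta$, so its weights are independent of $\beta$. The argument of Part A applies to it, so it has at most $J$ weight configurations.

Condition on all batches other than $\beta$. For each configuration of the silent run and each $s$, the expectation over $\beta$ of
$$q_k\big\{h:|\beta_{s,z}(h)-\mu^T_{s,z}(h)|>a_j\big\}\tag{9}$$
is at most $\gamma$. By Markov's inequality, (9) exceeds $4^{-j}$ with probability at most $4^L\gamma$.

Let $\Omega_2$ be the event that (9) is at most $4^{-j}$ for every holdout batch $\beta$, every configuration of its silent run, and every $s$. A union bound gives
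$$\Pr(\Omega_2^c)\le KL^2J\cdot J\cdot S\cdot4^L\gamma\le0.01.$$

The actual run coincides with the $\beta$-silent run until $\beta$ causes a deletion, at which point $\beta$ is discarded. So at any selection step of the actual run, the current weights form a configuration of the silent run of every current holdout. There is also no violation at that step. Write $e(h)=|\hat\mu_{s,z}(h)-\mu^T_{s,z}(h)|$. On $\Omega_2$, the triangle inequality gives
$$q_k(e>3a_j)\le2\cdot4^{-j}\qquad\text{for all }k,s,z\text{ and }j\in[L].$$
Moreover, $e\le2\sqrt{v_k}\le3\sqrt\Lambda\le3a_L$ everywhere. Consequently,
$$\mathbb E_{q_k}e^2\le(3a_1)^2+\sum_{j=1}^L(3a_{j+1})^2\cdot2\cdot4^{-j}=(36+72L)a^2\le b^2.$$
Thus, on $\Omega_1\cap\Omega_2$, the true $T$ is feasible in every round. The procedure does not abort, and $\rho_N(T_t)\le\rho_N(T)$ for all $t$.

**Part C:** Work on $\Omega_1\cap\Omega_2$. Since $h_k$ is never deleted, (8) gives
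$$\exp\Big(\theta_k\sum_{t}\ell_{t,k}(h_k)\Big)\le W_k\le e^{3D_k},\qquad\text{so}\qquad\frac1R\sum_t\ell_{t,k}(h_k)\le3\eta.$$
With probability at least $1-3\eta L=0.97$ over $\tau$, we therefore have $\ell_{\tau,k}(h_k)=0$ for all $k$. In that case, $\Omega_1$ and (7) give
$$|\mu^{\hat T}(h_k)-\mu^T(h_k)|_{\pi_\tau}\le\sqrt B\,\big(b/\sqrt\eta+a\big)\le105L\sqrt B\,a.$$

By Assumption 2(b), every entry of $\mu^{\hat T}(h_\infty)$ and of $\mu^T(h_\infty)$ is at most $\sqrt\Lambda\,2^{-L}\le a$ in absolute value. Summing along the chain,
$$|\mu^{\hat T}(f-g)-\mu^T(f-g)|_{\pi_\tau}\le(105L^2+2)\sqrt B\,a\le\frac1{10\sqrt N}.$$
This proves (4), with failure probability at most $0.01+0.01+0.03$. ∎

## C Running a Black-Box Estimator

**Proof of Lemma 2.** The bound on the number of units follows from Lemma 1. Condition on a value of $\hat T$ satisfying (4). The $N$ records $(X,Z,A',Y')$ are then i.i.d. Given $(X,Z)$, the variables $A'$ and $Y'$ are independent, and $Y'$ has mean (3).

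Define an ideal law in the same way, except that $Y'\in\{-2,2\}$ has conditional mean $\hat Tf(X,Z)$. This law has policy $\pi_{\hat T}$, compliance $\hat T$ and outcomes in $[-2,2]$, and it satisfies (1) with the function $f$. Under it, the estimator attached to $\hat T$ has error at most $\rho_N(\hat T)$ with probability at least $0.9$.

Two laws on $\{-2,2\}$ with means $m$ and $m_0$ satisfy
$$\mathrm{KL}\le\chi^2=\frac{(m-m_0)^2}{4-m_0^2}.$$
Since $|\hat Tf|\le1/2$, (4) shows that the divergence of the actual sample from the ideal sample is at most $1/375$. By Pinsker's inequality, their total variation distance is below $0.04$. The trial succeeds with probability at least $0.95-0.1-0.04>3/4$. ∎

**Proof of Remark 1.** We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). Let $\psi$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. For unknown $p$ in that interval, a $\psi(p)$-coin can be simulated exactly from $p$-coins. The number of tosses has exponential tails, uniformly over the interval.

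For each record, draw $Z=z$ from $\pi_{\hat T}$, and let $u=T(f-g)(z)\in[-1/2,1/2]$. Randomly rounding $Y-g(A)\in[-5/4,5/4]$ turns each unit assigned $z$ into a coin with $p=1/2+2u/5\in[0.3,0.7]$. The cited result turns $O(1)$ such units, in expectation, into a random sign of mean $4u/3$.

Let $Y'$ be this sign with probability $3/4$, and otherwise an independent sign of mean $4\hat Tg(z)$. Then $Y'\in\{-1,1\}$ has mean (3). The divergence in the preceding proof becomes at most $16/1500$, so the total variation distance is below $0.08$.

By Markov's inequality, stopping the simulation after $CN$ units adds at most $0.01$ to the failure probability. The success probability remains above $3/4$. So Lemma 2 holds for the modified trial and benchmark, and Appendix D uses nothing else about trials. ∎

## D Oracle Inequality

**Proof of Theorem 1.** Stage $i$ uses at most $n/(2i^2)$ units, so the total is at most $n$.

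Suppose that $f\in\mathcal F_{i+1}$ and that stage $i$ is run. Then $\|f-g\|\le r\le1$. Call a trial *good* if its ball contains $f$ and has radius at most $\rho_N(T)$. Conditionally on the earlier stages, Lemma 2 and Hoeffding's inequality show that more than half of the trials are good, except with probability
$$e^{-M_i/8}\le\delta/(2i^2).$$
In that case $f\in\mathcal F_i$. Moreover, any $f'\in\mathcal F_i$ lies in at least one good ball, because two strict majorities intersect. Hence
$$\|f'-f\|\le2\rho_N(T)\qquad\text{for all }f'\in\mathcal F_i.\tag{10}$$
With probability at least $1-\delta$, these conclusions hold at every stage that is run. This proves (a).

On the same event, let $\varepsilon$ satisfy (5). We show by downward induction that every member of $\mathcal F_i$ is within $2\varepsilon_i$ of $f$. This is immediate when $\varepsilon_i\ge1$, which includes $i=I$.

Now let $\varepsilon_i<1$ and assume the claim for $i+1$. At stage $i$ we then have $r\le4\varepsilon_{i+1}=8\varepsilon_i$. Since $H$ is non-increasing, $\Gamma(tu)\le t^2\Gamma(u)$ for $t\ge1$, and so
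$$\omega(tu)\le t^2\omega(u).\tag{11}$$
Thus $\omega(r)\le64\,\omega(\varepsilon_i)$. For $C$ large enough, (5) makes the value of $N$ at stage $i$ at least $N_T(\varepsilon_i)$. The stage is therefore run, and $\rho_N(T)\le\varepsilon_i$. Now (10) completes the induction. The case $i=1$ is (b). ∎

**Proof of Corollary 1.** By the hypothesis and (11),
$$\big(1+\omega(\varepsilon_i)\big)N_T(\varepsilon_i)\le N\big(4^{1-i}+\omega(\varepsilon)\big).$$
We have $i^2\log(2i/\delta)\,4^{1-i}\le C\log(2/\delta)$ for all $i$. The indices in (5) satisfy $i\le L$, so also $i^2\log(2i/\delta)\le CL^3\log(2/\delta)$. Hence (6) implies (5). ∎

## E Lower Bound: Proof of Theorem 2

Let $A=(A_0,\dots,A_d)\in\{-1,1\}^{d+1}$, and let $\mathcal F$ consist of the functions
$$f_{\sigma,l}(A)=\sigma\varepsilon(3A_0-A_l),\qquad\sigma\in\{-1,1\},\ l\in[d].$$
They are bounded by $4\varepsilon\le1/2$, and functions of opposite sign $\sigma$ are at distance $8\varepsilon$. Error below $4\varepsilon$ therefore determines $\sigma$.

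Put $\Delta^2=40/(N\varepsilon^2)\le1/4$. Under every instrument below, the coordinates of $A$ are independent and have mean zero unless stated otherwise.

- An *idle* instrument has no nonzero means.
- A *clean* instrument has $\mathbb EA_0=\Delta/3$.
- An *$l$-tilted* instrument has $\mathbb EA_0=\Delta/3$ and $\mathbb EA_l=2\Delta$.

Given $Z=z$, let $Y\in\{-1,1\}$ be independent of $A$, with mean $Tf(z)$. Then Assumption 1 holds.

Every compliance with a clean instrument has $N_T(\varepsilon)\le N$. Indeed, that instrument has mean outcome $\sigma\varepsilon\Delta$ for every $l$. The oracle samples it $N$ times and takes the sign $\hat\sigma$ of the average outcome. For outcomes in $[-2,2]$, Chebyshev's inequality gives
$$\Pr(\hat\sigma\ne\sigma)\le\frac4{N\varepsilon^2\Delta^2}=0.1.$$
When $\hat\sigma=\sigma$, the estimate $3\hat\sigma\varepsilon A_0$ has error $\varepsilon$.

The procedure must therefore find $\sigma$ with probability at least $3/4$ on every instance with a clean instrument. So the laws of its data under any two mixtures of such instances, one for each sign, are at total variation distance at least $1/2$. We apply this three times. Let $n_z$ be the number of units assigned $z$.

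**Part A: Outcome noise.** Let $P_{z,\sigma}$ be the law of the data when $z$ is clean, all other instruments are idle, and $f=f_{\sigma,1}$. By Pinsker's inequality and the chain rule,
$$\frac12\le\mathrm{KL}(P_{z,+}\|P_{z,-})\le\frac{4\varepsilon^2\Delta^2}{1-\varepsilon^2\Delta^2}\,\mathbb E_{z,+}n_z\le\frac{200}N\,\mathbb E_{z,+}n_z.$$
Thus $n\ge N/400$. For a non-adaptive design, $\mathbb En_z$ does not depend on the instance, and summing over $z$ gives $n\ge KN/400$.

**Part B: Finding a relevant instrument.** Let $P_0$ be the law when all instruments are idle. For each $z$, one of the two laws $P_{z,\sigma}$ is at distance at least $1/4$ from $P_0$. The divergence of a fair sign from a sign of mean $t$ is $-\frac12\log(1-t^2)\le t^2$ when $t^2\le1/2$. For that $\sigma$, therefore,
$$\frac18\le\mathrm{KL}(P_0\|P_{z,\sigma})\le\Big(\frac{\Delta^2}9+\varepsilon^2\Delta^2\Big)\mathbb E_0n_z\le\Delta^2\,\mathbb E_0n_z.$$
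Summing over $z$ gives $n\ge K/(8\Delta^2)=KN\varepsilon^2/320$.

**Part C: Telling a clean instrument from a tilted one.** Let instruments $3,\dots,K$ be idle, and consider two families of instances.

- In $(+,l)$, instrument 1 is clean, instrument 2 is $l$-tilted, and $f=f_{+,l}$.
- In $(-,l)$, instrument 2 is clean, instrument 1 is $l$-tilted, and $f=f_{-,l}$.

In all of these instances, the mean outcome is $\varepsilon\Delta$ under instrument 1 and $-\varepsilon\Delta$ under instrument 2.

Reveal $n$ independent units from every instrument, which suffices to simulate any procedure with budget $n$. Let $\bar P_\sigma$ be the law of this table averaged over $l\in[d]$. Let $Q$ be the law with the same outcomes, but with clean treatment distributions at both instruments 1 and 2. Then
$$\frac{d\bar P_\sigma}{dQ}=\frac1d\sum_{l=1}^d\prod_{i=1}^n\big(1+2\Delta A_{l,i}\big),$$
where the product runs over the units of the tilted instrument.

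Under $Q$, the $d$ products are independent, each with mean 1 and second moment $(1+4\Delta^2)^n$. Using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ for each sign,
$$\frac12\le\mathrm{TV}(\bar P_+,\bar P_-)\le\sqrt{\frac{(1+4\Delta^2)^n-1}d}.$$
It follows that
$$n\ge\frac{\log(1+d/4)}{4\Delta^2}\ge cN\varepsilon^2\log(2d).$$

Averaging the bounds of Parts A, B and C for general designs proves the first claim. Part A also proved the second. ∎
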